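\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ge}{\geq}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\se}{\mathsf{e}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{The Limiting EM Algorithm for Hidden Markov Models\\ without Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a long record, an EM iteration for a hidden Markov model is close to a
deterministic map. This is known when the filter forgets its initial condition,
in particular when all transition probabilities are positive. We describe the
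limit for finite-state models with arbitrary zeros in the transition matrix and
the emission densities, and for stationary ergodic data. With $m$ states, the
limiting log-likelihood is the maximum of at most $m$ continuously
differentiable functions, each with its own limiting E-step. Almost surely, for
all parameters at once, the E-step approaches the convex hull of the limits
attached to the maximal functions. The fixed points of the resulting map are the
stationary points of the limiting log-likelihood. For irreducible models in the
usual parameterization, the hull is a single point outside finitely many
hypersurfaces. Exceptions do occur: the E-step can diverge almost surely in a
well-specified model with a primitive transition matrix. We also identify the
possible limits of online EM and prove convergence of its block version, again
without forgetting.

\medskip\noindent
\textbf{Keywords} Hidden Markov Models, EM Algorithm, Online Estimation,
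Structural Zeros, Products of Nonnegative Matrices
\end{abstract}

\section{Introduction}

Many hidden Markov models (HMMs) contain structural zeros. Left-to-right models
forbid returns to earlier states, models of coding DNA are periodic, and in an
aggregated Markov chain each observation excludes most of the states. Such
models are routinely fitted with the Expectation-Maximization (EM) algorithm,
although their filter need not forget its initial condition.

The large-sample behavior of EM for HMMs was identified by
\citet[Theorem~1]{cappe}. He showed that the normalized E-step converges almost
surely, and that the fixed points of the limiting EM map are the stationary
points of the limiting log-likelihood. The model is assumed to be well
specified, with transition probabilities bounded away from zero. \citet{lcf}
extended the result to general state spaces and to misspecified, geometrically
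mixing data, and \citet{ybw} gave finite-sample guarantees. Both works keep the
lower bound on the transitions. The forgetting results of \citet{lgm} cover
primitive transition matrices with positive emission densities. Weaker
conditions suffice for the log-likelihood itself \citep{leroux,dm}, but its
convergence does not imply that of the E-step.

In this paper we remove the mixing assumption altogether for finite state
spaces. The obstacle is that the posterior may split between several families of
paths which do not merge, however long the record. We show that there are at
most as many families as states, that they do not depend on the parameter, and
that Capp\'e's theorem holds inside each of them. Theorem~\ref{thm:main}
describes the E-step as the outcome of a competition between these families. It
applies to primitive, periodic and reducible models alike, and needs only
ergodicity and first moments of the data.

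Section~\ref{sec:model} introduces the model and the decomposition of its paths,
and Section~\ref{sec:discuss} relates them to earlier work. The convergence
results are stated in Section~\ref{sec:results}. Section~\ref{sec:ex} shows on
two models that their form cannot be simplified. Proofs are given in the
appendix.

\section{EM for HMMs with Structural Zeros}
\label{sec:model}

\subsection{Model and Notations}

The state space $\X$ has $m$ elements, and the parameter set $\Theta$ is open in
a Euclidean space. The transition matrix is $q_\theta$ and the emission density
is $g_\theta$.

\begin{assumption}\label{hyp:model}
\emph{(i)} For some measurable $h\geq0$ and $s$, and continuously differentiable
$\psi$ and $A$,
\begin{equation}\label{eq:exp}
q_\theta(x',x)g_\theta(x,y)=h(x',x,y)
\exp\big(\langle\psi(\theta),s(x',x,y)\rangle-A(\theta)\big).
\end{equation}
\emph{(ii)} For each statistic $S$ to which the M-step is applied, the equation
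$\nabla\psi(\theta)S=\nabla A(\theta)$ has a unique solution $\bar\theta(S)$.
\end{assumption}

The function $h$ may vanish anywhere. Part (ii) is needed only where
$\bar\theta$ appears. Let $\ell_n(\theta)$ be the likelihood of $Y_{1:n}$ when
$X_0$ has law $\nu$. One EM iteration maps $\theta$ to
$\bar\theta(S_n(\theta))$, where
\[
S_n(\theta)=\frac1n\E_{\nu,\theta}\Big[\sum_{t=1}^n
s(X_{t-1},X_t,Y_t)\,\Big|\,Y_{1:n}\Big].
\]
We allow $\nu$ to be random and to depend continuously on $\theta$, provided its
support does not depend on $\theta$. Conditioning on $Y_0$ as well is therefore
a special case. Put $M(y)=\max_{x',x}|s(x',x,y)|$.

\begin{assumption}\label{hyp:data}
\emph{(i)} $(Y_t)_{t\in\mathbb Z}$ is stationary and ergodic.
\emph{(ii)} $M(Y_0)$ and $\log^+\max_{x',x}h(x',x,Y_0)$ are integrable.
\emph{(iii)} $\liminf n^{-1}\log\ell_n(\theta)>-\infty$ almost surely, for one
and hence for every $\theta$.
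\end{assumption}

The data need not come from the model. These conditions hold in the setting of
\citet[Theorem~1]{cappe}, whose proof also uses the integrability of $M(Y_0)$.

\subsection{Tubes and Phases}

Define the Boolean matrices $B_t(x',x)=\mathbf 1\{h(x',x,Y_t)>0\}$ and their
Boolean products $B_{a,b}=B_{a+1}\cdots B_b$. A \emph{path} on $[a,b]$ is a
sequence $x_{a:b}$ with $B_t(x_{t-1},x_t)=1$ for $a<t\leq b$. Given subsets
$C=(C_t)_{t\in\mathbb Z}$ of $\X$, the path \emph{stays in} $C$ if $x_t\in C_t$
for all $t\in[a,b]$, and \emph{meets} $C$ if this holds for some $t$.
Assumptions~\ref{hyp:model} and~\ref{hyp:data} are in force from now on.

\begin{proposition}\label{prop:tubes}
There are integers $1\leq d\leq m$, $J$ and $l$, a random set
$R\subset\mathbb Z$, and a random family of $d$ sequences $C=(C_t)$, called
\emph{tubes}, with the following properties. The set and the family are
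measurable functions of $(B_t)$ that commute with the shift. The event
$\{0\in R\}$ has positive probability and depends on finitely many $B_t$. Almost
surely:
\begin{enumerate}
\item[(i)] At each time $t$, the $d$ sets $C_t$ are nonempty and disjoint.
\item[(ii)] Each state of $C_t$ lies on a bi-infinite path that stays in $C$. A
path that starts and ends in $C$ stays in $C$. For each $a$ and all large $b$,
every state of $C_a$ is joined by a path to every state of $C_b$.
\item[(iii)] Every finite path can be cut into at most $J$ pieces, each of which
stays in one tube or is \emph{short}. Short means that all points of $R$ in its
time interval are within distance $l$ of an endpoint.
\end{enumerate}
\end{proposition}

When $g_\theta>0$, the matrix $B_t$ is constant and the tubes run through the
cyclic classes of its irreducible components. In general they depend on the
data.

Choose a tube $C$ uniformly, given $Y$. The pair $(Y,C)$ is stationary. For an
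invariant event of this pair, the number of tubes that realize it is an
invariant function of $Y$, hence constant. The probability of the event is thus
a multiple of $1/d$. It follows that $(Y,C)$ has $K\leq d$ ergodic components,
which we call \emph{phases}. We write $\P_k$ and $\E_k$ for probability and
expectation in phase $k$. Almost surely, each tube $C$ has a phase $k(C)$.

For a vector $\eta$, let
$L_t^\eta(x',x)=h(x',x,Y_t)\exp\langle\eta,s(x',x,Y_t)\rangle$. The
\emph{weight} of a path is $\prod_tL_t^\eta(x_{t-1},x_t)$. Let
$Z^C_{a,b}(\eta)$ be the total weight of the paths on $[a,b]$ that stay in $C$.
It is submultiplicative, so Kingman's theorem gives, $\P_k$-almost surely,
\begin{equation}\label{eq:kingman}
\lim_n\frac1n\log Z^C_{0,n}(\eta)=\Lambda_k(\eta)
:=\inf_n\frac1n\E_k\log Z^C_{0,n}(\eta).
\end{equation}
For $a<0\leq b$, let $\sigma^C_{a,b}(\eta)$ be the weighted mean of
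$s(x_{-1},x_0,Y_0)$ over the same paths.

\begin{proposition}\label{prop:smooth}
Almost surely, $\sigma^C_{a,b}(\eta)$ converges to a limit $\sigma^C(\eta)$ as
$a\to-\infty$ and $b\to\infty$, locally uniformly in $\eta$. Either
$\Lambda_k\equiv-\infty$, or $\Lambda_k$ is finite, convex and continuously
differentiable, with $\nabla\Lambda_k(\eta)=\E_k\sigma^C(\eta)$.
\end{proposition}

A phase with finite $\Lambda_k$ therefore has its own contrast and its own
limiting E-step:
\[
c_k(\theta)=\Lambda_k(\psi(\theta))-A(\theta),\qquad
S^k(\theta)=\E_k\,\sigma^C(\psi(\theta)),\qquad
\nabla c_k=\nabla\psi\,S^k-\nabla A .
\]
Here $\sigma^C(\psi(\theta))$ is the smoothed statistic
$\E_\theta[s(X_{-1},X_0,Y_0)\mid Y_{-\infty:\infty}]$ for a chain confined to $C$.

A tube is \emph{accessible} if it is met by a path that starts in the support of
$\nu$ at time $0$. Let $\mathcal K$ be the set of phases with finite $\Lambda_k$
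that have an accessible tube. This set is deterministic when $\nu>0$ or $K=1$.
Define
\[
c(\theta)=\max_{k\in\mathcal K}c_k(\theta),\qquad
\Pi(\theta)=\conv\{S^k(\theta):k\text{ active at }\theta\},
\]
where $k\in\mathcal K$ is \emph{active} if $c_k(\theta)=c(\theta)$. We call
$\theta$ \emph{stationary} if $0\in\conv\{\nabla c_k(\theta):k\text{ active}\}$.
This is stationarity in the sense of Clarke. It means $\nabla c(\theta)=0$
wherever $c$ is differentiable.

\subsection{Online Algorithms}

Given parameters $(\hat\theta_n)$ and step-sizes $\gamma_n\in(0,1]$, start from
$\hat\phi_0=\nu$ and $\hat\rho_0=0$, and compute
\begin{equation}\label{eq:online}
\begin{aligned}
\hat\phi_n(x)&\propto\sum_{x'}\hat\phi_{n-1}(x')
 q_{\hat\theta_{n-1}}(x',x)g_{\hat\theta_{n-1}}(x,Y_n),\\
\hat\rho_n(x)&=\sum_{x'}\big\{\gamma_ns(x',x,Y_n)
 +(1-\gamma_n)\hat\rho_{n-1}(x')\big\}\hat r_n(x'|x),\\
\hat S_n&=\sum_x\hat\phi_n(x)\hat\rho_n(x).
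\end{aligned}
\end{equation}
Here $\hat r_n(\cdot|x)$ is the probability proportional to
$\hat\phi_{n-1}(\cdot)q_{\hat\theta_{n-1}}(\cdot,x)$, and $\hat\rho_n(x)$ is
needed only when $\hat\phi_n(x)>0$. The online EM algorithm of \citet{md} and
\citet{cappe} sets $\hat\theta_n=\bar\theta(\hat S_n)$ for all large $n$.

The block version of \citet{lcf} uses times $0=T_0<T_1<\cdots$. It computes the
normalized E-step $\tilde S_i$ under $\theta_i$ from the observations in
$(T_i,T_{i+1}]$, here with a fixed initial law $\nu>0$. It then takes for
$\theta_{i+1}$ a maximizer over $\Theta$ of $Q(\cdot,\tilde S_i)$, where
$Q(\theta,S)=\langle\psi(\theta),S\rangle-A(\theta)$.

\section{Discussion}
\label{sec:discuss}

The closest relatives of Proposition~\ref{prop:tubes} are in symbolic dynamics,
where the observations take finitely many values. \citet{pqs} proved that only
finitely many ergodic measures of maximal relative entropy lie over a given
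ergodic measure. \citet{aq} bounded their number by the number of
\emph{transition classes}, and \citet{aay} extended this bound to relative
equilibrium states. \citet{yoo} factored a code on an irreducible shift into a
part with one class and a finite-to-one part. Tubes are a version of transition
classes, and the picture of finitely many mixing classes permuted by the shift
is due to these authors. We give a direct construction because we need part
(iii), which controls every finite path. It lets us treat unbounded statistics,
a prescribed initial law, and the short windows seen by online algorithms.

The tools of the proofs are classical. Obtaining a group from words of minimal
rank is standard in finite semigroup theory. Kingman's theorem was applied to
HMM likelihoods by \citet{leroux}. Projective contraction for stationary
products of nonnegative matrices is used as in \citet{hennion}. Passing to the
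limit in gradients of convex functions is known as Griffiths' lemma in
statistical mechanics. Lemma~\ref{lem:window} is a law of large numbers for
delayed sums in the spirit of \citet{lai}. The Lyapunov argument for the block
algorithm follows \citet{fm} and \citet{lcf}.

\section{Results on Convergence}
\label{sec:results}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{hyp:model} and~\ref{hyp:data}, the following hold on one
event of probability one.
\begin{enumerate}
\item[(i)] $\mathcal K$ has between $1$ and $m$ elements, and
$n^{-1}\log\ell_n\to c$ locally uniformly. The function $c$ is differentiable
outside a union of at most $m(m-1)/2$ hypersurfaces of class $C^1$.
\item[(ii)] For every $\theta\in\Theta$ and every sequence $\theta_n\to\theta$,
\[
\dist\big(S_n(\theta_n),\Pi(\theta)\big)\longrightarrow0 .
\]
In particular, $S_n$ converges uniformly on compact sets on which $\Pi$ is
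single-valued.
\item[(iii)] The fixed points of the \emph{limiting EM algorithm}
$\theta_{i+1}\in\bar\theta(\Pi(\theta_i))$ are exactly the stationary points of
$c$. At a local maximum $\theta$ of $c$, the function $c$ is differentiable and
$\bar\theta(\Pi(\theta))=\{\theta\}$.
\end{enumerate}
\end{theorem}

The next result shows that the limit is usually a single point. In the
\emph{standard parameterization}, $\theta$ consists of the nonzero entries of
$q$, constrained only by the row sums, and of free natural parameters $\zeta_j$
for the emission densities
$h_j(y)\exp(\langle\zeta_j,s_j(y)\rangle-A_j(\zeta_j))$. The statistic $s$ then
consists of $\mathbf 1\{x'=i,x=j\}$ and $\mathbf 1\{x=j\}s_j(y)$. This covers
discrete HMMs with any pattern of zeros, and Gaussian HMMs with state-dependent
means and covariances.

\begin{theorem}\label{thm:single}
Under the same assumptions:
\begin{enumerate}
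\item[(i)] If some $B_{0,n}$ is, with positive probability, the indicator of a
product set, then there is one tube, and $S_n\to S^1$ locally uniformly on
$\Theta$. If $q_\theta>0$, then
$S^1(\theta)=\E\big(\E_\theta[s(X_{-1},X_0,Y_0)\mid Y_{-\infty:\infty}]\big)$.
\item[(ii)] Suppose $(X_t,Y_t)$ is the stationary HMM with parameter
$\theta_\star$, that $q_{\theta_\star}$ is irreducible, and that $\nu(X_0)>0$
almost surely. Then exactly one phase is active on a neighborhood of
$\theta_\star$.
\item[(iii)] In the standard parameterization with irreducible $q$, the set
$\Pi(\theta)$ is a single point if and only if $c$ is differentiable at
$\theta$. The E-step therefore converges at every local maximum of $c$, and
everywhere outside the hypersurfaces of Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

The hypothesis of (i) is the subrectangularity condition of \citet{kaijser}. The
case $q_\theta>0$ gives back Theorem~1 of \citet{cappe}.

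So far the zeros have been fixed. The M-step can also drive positive transition
probabilities towards zero, and the limit remains valid in that regime. Write
$S_n(q,\theta)$ and $\Pi(q,\theta)$ for the model with stochastic matrix $q$ and
emission density $g_\theta$.

\begin{corollary}\label{cor:boundary}
Let $g_\theta$ have the form of the right-hand side of \eqref{eq:exp}, where $s$
may include the transition indicators with zero coefficients. Assume
\ref{hyp:data}(i)--(ii) and fix $\nu>0$. Almost surely,
$\dist(S_n(q_n,\theta_n),\Pi(q,\theta))\to0$ whenever
$(q_n,\theta_n)\to(q,\theta)$ and Assumption~\ref{hyp:data}(iii) holds for $q$.
The zeros of $q_n$ and $q$ may differ.
\end{corollary}

For Gaussian emissions and square integrable data, this covers the whole closed
set of stochastic matrices.

Online algorithms average over windows much shorter than $n$, which the ergodic
theorem does not control. We treat them under a further assumption on the data.
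The zeros of the fitted model remain unrestricted.

\begin{assumption}\label{hyp:online}
$(Y_t)$ is the output of a stationary HMM with a finite irreducible hidden
chain, not necessarily in the model. Both $M(Y_0)$ and the maximum of
$|\log h(x',x,Y_0)|$ over the pairs with $h(x',x,Y_0)>0$ are square integrable.
\end{assumption}

\begin{theorem}\label{thm:online}
Under Assumptions~\ref{hyp:model}--\ref{hyp:online}, the following hold almost
surely.
\begin{enumerate}
\item[(i)] Let $\gamma_n=O(n^{-1/2})$ and
$\gamma_{n+1}^{-1}-\gamma_n^{-1}\leq1$ for large $n$. For every sequence
$\hat\theta_n\to\theta\in\Theta$, recursion \eqref{eq:online} satisfies
$\dist(\hat S_n,\Pi(\theta))\to0$. If online EM converges in $\Theta$, its limit
is a stationary point of $c$.
\item[(ii)] Let $\liminf(T_{i+1}-T_i)/\sqrt{T_{i+1}}>0$, and suppose that the
set of values of $c$ at stationary points has empty interior. If the iterates of
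block online EM stay in a compact subset of $\Theta$, then $c(\theta_i)$
converges and every limit point of $(\theta_i)$ is stationary.
\end{enumerate}
\end{theorem}

Part (i) allows $\gamma_n=n^{-\alpha}$ with $1/2\leq\alpha\leq1$. For constant
$\hat\theta_n$ it is the counterpart of Corollary~1 of \citet{cappe}. It has to
be stated for $\hat S_n$, since the values $\hat\rho_n(x)$ in different tubes
can stay apart. Compactness and the condition on stationary values in (ii) are
also assumed by \citet{lcf}. Their lower bound on the transitions is no longer
needed.

\section{Application to Two Models with Ties}
\label{sec:ex}

\subsection{A Primitive Model in which the E-step Diverges}

Let $(U_t)$ be independent with a positive law $p$ on $\mathbb Z/3\mathbb Z$.
Put $X_t=(U_{t-1},U_t)$ and $Y_t=U_t-U_{t-1}$, and let $\nu$ be uniform. The
statistic is $(\mathbf 1\{U_t=u\})_u$ and $\bar\theta(S)=S$. On a compact set of
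parameters, the hypotheses of \citet[Theorem~1]{cappe} all hold, except that the
lower bound is satisfied by $q^2$ instead of $q$.

Generate the data with $p_\star=(\frac25,\frac25,\frac15)$. The observations
determine $(U_t)$ up to a constant, so the three tubes are the paths given by
$(U_t-k)_t$, for $k=0,1,2$. Their limiting statistics are
$S^k(u)=p_\star(u+k)$. Evaluate the E-step at $p=(\frac12,\frac14,\frac14)$. The
posterior weight of tube $k$ is proportional to $2^{N_n(k)}$, where
$N_n(k)=\#\{1\leq t\leq n:U_t=k\}$. The share of tube $2$ tends to zero, while
$N_n(0)-N_n(1)$ is a nondegenerate symmetric random walk. Hence both
\[
S^0=(\tfrac25,\tfrac25,\tfrac15)\quad\text{and}\quad
S^1=(\tfrac25,\tfrac15,\tfrac25)
\]
are almost surely limit points of $S_n(p)$. Neither the E-step nor the EM update
converges. Positivity thus cannot be replaced by primitivity in the original
theorem.

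\subsection{A Left-to-Right Chain in Gaussian Noise}

Let $X_0=1$, $q(1,1)=a\in(0,1)$ and $q(2,2)=1$, with emissions $N(\mu_1,1)$ and
$N(\mu_2,1)$. Take independent $N(0,1)$ data, which is the stationary law of the
model with $\mu_2=0$. The tubes are the two constant paths, and
$c_1-c_2=\log a+(\mu_2^2-\mu_1^2)/2$.

Take a parameter with $c_1=c_2$, and let $\tau\in\{0,\dots,n\}$ be the last time
spent in state $1$. Up to a factor $1-a$ when $\tau<n$, its posterior
probability is proportional to $\exp W_\tau$, where $W$ is a centered Gaussian
random walk with step variance $(\mu_1-\mu_2)^2>0$. By Donsker's theorem and
Skorokhod's representation, we may assume that $W_{\lfloor nt\rfloor}/\sqrt n$
converges uniformly on $[0,1]$ to a Brownian motion. Outside any neighborhood of
its unique maximizer, the posterior mass of $\tau/n$ is then
$O(ne^{-\delta\sqrt n})$ for some random $\delta>0$. The smoothed frequency of
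state $1$ therefore converges in law to that maximizer, which has the arcsine
distribution. So $\Pi(\theta)$ cannot be replaced by its set of vertices.

\section{Conclusions}

For finite-state HMMs, the limiting EM map and its link with the limiting
likelihood survive the loss of forgetting. The only change is that finitely many
phases compete, and that the map becomes set-valued where they tie. The bound of
$m$ phases is attained by the identity transition matrix with positive
emissions. Two questions are left open. We identify the possible limits of the
per-observation online algorithm, but do not prove that it converges when there
are several tubes. The construction of the tubes also uses the finiteness of
$\X$ in an essential way.

\appendix
\section{Proofs}

We first construct the tubes and prove forgetting inside each of them. We then
estimate the growth of the weights, from which the theorems follow by convexity.

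\begin{proof}[Proof of Proposition~\ref{prop:tubes}]
\emph{A group.} A \emph{word} is a value of $(B_1,\dots,B_n)$, $n\geq1$, that
has positive probability. Almost surely only words occur in $(B_t)$, and each of
them occurs infinitely often in both directions. By
Assumption~\ref{hyp:data}(iii), the product of a word is nonzero. Boolean
matrices act faithfully on the subsets of $\X$ by $U\mapsto UB$. The \emph{rank}
of a word is the cardinality of the image of this map for its product. Extending
a word cannot increase its rank. A word of minimal rank recurs, so there is a
word $w^-w^+$ in which both $w^-$ and $w^+$ have minimal rank. Let $l$ be its
length.

Let $I$ be the image of $w^-$, and let $\mathcal P$ be the partition of the
subsets of $\X$ into the fibers of $w^+$. Since $w^-w^+$ also has minimal rank,
$I$ has exactly one element in each cell of $\mathcal P$. A map with image $I$
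and fiber partition $\mathcal P$ is thus the retraction onto $I$ followed by a
permutation of $I$. These maps form a finite group. By minimality of the rank,
every word that begins with $w^+$ and ends with $w^-$ acts as such a map. The
products of these words therefore generate a finite group $G$ of Boolean
matrices. Its neutral element $\se$ is a nonzero idempotent.

Let $R$ be the set of times $t$ such that $w^-$ ends at $t$ and $w^+$ starts at
$t+1$. Then $B_{a,b}\in G$ whenever $a,b\in R$ and $b-a\geq l$.

\emph{Classes.} The relation $\se$ is transitive. Since $\se^m=\se\neq0$, its
graph contains a cycle, so the set $\{x:\se(x,x)=1\}$ is nonempty. Split this
set into \emph{classes} under the equivalence $\se(x,x')=\se(x',x)=1$, and let
$d$ be their number. For a class $D$, a state $x\in D$ and $\sg\in G$, put
\[
D\cdot\sg=\{x':\sg(x,x')=\sg^{-1}(x',x)=1\},
\]
where the inverse is taken in $G$. This set is nonempty because
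$\sg\sg^{-1}=\se$, and it lies in one class because $\sg^{-1}\sg=\se$. As $\se$
is neutral, it is a whole class and does not depend on $x$. The definition gives
$D\cdot\se=D$ and $(D\cdot\sg)\cdot\sg'=D\cdot\sg\sg'$, so $G$ permutes the
classes. Moreover, $\sg=1$ on $D\times(D\cdot\sg)$. Finally, the identity
$\sg^{-1}=\sg'(\sg\sg')^{-1}$ shows that
\begin{equation}\label{eq:between}
x\in D,\quad x''\in D\cdot\sg\sg',\quad \sg(x,x')=\sg'(x',x'')=1
\quad\Longrightarrow\quad x'\in D\cdot\sg .
\end{equation}

\emph{Tubes.} A \emph{frame} is a sequence $(\tau_j)_{j\in\mathbb Z}$ in $R$
with $\tau_j-\tau_{j-1}\geq l$. Given a frame, put
$\sg_j=B_{\tau_{j-1},\tau_j}$. There are $d$ sequences of classes with
$D_j=D_{j-1}\cdot\sg_j$. For each of them and for
$\tau_{j-1}\leq t\leq\tau_j$, let $C_t$ be the set of states visited at time $t$
by paths on $[\tau_{j-1},\tau_j]$ from $D_{j-1}$ to $D_j$. Then
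$C_{\tau_j}=D_j$. The first and third claims of (ii) hold because $\sg_j=1$ on
$D_{j-1}\times D_j$. For the second, extend the path inside $C$ to frame points
and apply \eqref{eq:between}.

Suppose that two tubes $C,C'$ intersect at a time in $[\tau_{j-1},\tau_j]$. Then
$\sg_j$ joins a state of $D_{j-1}$ to a state of $D'_j$. Composing with
$\sg_j^{-1}$ shows that $\se$ joins $D_{j-1}$ to $D'_{j-1}$. By symmetry the two
classes are equal, and so are the tubes. This proves (i).

By (ii), passing to a subframe does not change the family of tubes. Given two
frames, pick points alternately from each to obtain a third one that shares a
subframe with each of them. The family is therefore independent of the frame,
and so commutes with the shift. It is measurable, because a frame can be chosen
greedily from the first nonnegative point of $R$.

\emph{Cutting a path.} Take a frame that is maximal for inclusion. Every point
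of $R$ is within $l$ of a frame point, so a piece with no frame point in its
interior is short. Consider a path that is not short, and let $\tau_i$ be its
first frame point. Label each of its frame points $\tau_j$ by
$(x_{\tau_j},\sg_{i+1}\cdots\sg_j)\in\X\times G$, the empty product being $\se$.
If $\tau_j<\tau_{j'}$ have the same label, then $B_{\tau_j,\tau_{j'}}=\se$, and
their common state $x$ satisfies $\se(x,x)=1$. The piece between them starts and
ends in the same tube, so it stays in that tube. Now go from $\tau_i$ to the
last frame point with the same label, move to the next frame point, and repeat.
Each label is used at most once. This gives (iii) with $J=2m|G|+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
For a nonnegative matrix $P$ with no zero row or column, put
\[
\Delta(P)=\max_{i,i',j,j'}\log\frac{P(i,j)P(i',j')}{P(i,j')P(i',j)}
\]
if $P>0$, and $\Delta(P)=\infty$ otherwise. This is the diameter, in Hilbert's
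projective metric, of the cone spanned by the rows of $P$, and also of the cone
spanned by its columns. By the theorem of \citet{birkhoff}, multiplying a
positive matrix by $P$ on either side multiplies its diameter by at most
$\tanh(\Delta(P)/4)\leq1$.

Restrict $L^\eta_t$ to $C_{t-1}\times C_t$, and let $L^C_{a,b}$ be the product
of these matrices over $a<t\leq b$. Let $\Delta_{a,b}$ be the supremum of
$\Delta(L^C_{a,b})$ over $\eta$ in a fixed ball. By
Proposition~\ref{prop:tubes}(ii), the factors have no zero row or column, and
$\P_k(\Delta_{0,N}\leq\delta)>0$ for some finite $N$ and $\delta$. By
ergodicity, infinitely many disjoint translates of this event occur in each
direction. Hence $\Delta_{-n,-1}+\Delta_{0,n}\to0$.

The law of $(x_{-1},x_0)$ that defines $\sigma^C_{a,b}$ is proportional to
$\alpha(x_{-1})L^\eta_0(x_{-1},x_0)\beta(x_0)$. If $a\leq-n$ and $b\geq n$, then
$\alpha$ is in the row cone of $L^C_{-n,-1}$ and $\beta$ is in the column cone
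of $L^C_{0,n}$. Two such laws differ by a factor of at most
$\exp(\Delta_{-n,-1}+\Delta_{0,n})$. This proves the locally uniform
convergence. As $|\sigma^C_{a,b}|\leq M(Y_0)$, the function $\E_k\sigma^C$ is
continuous.

The function $\log Z^C_{0,n}$ is convex, with gradient bounded by
$\sum_{t=1}^nM(Y_t)$. So $\Lambda_k$ is identically $-\infty$, or it is convex
and Lipschitz with constant $\E M(Y_0)$. In the second case, stationarity gives
\[
\nabla\,\frac1n\E_k\log Z^C_{0,n}(\eta)
=\frac1n\sum_{t=1}^n\E_k\sigma^C_{-t,n-t}(\eta)
\longrightarrow\E_k\sigma^C(\eta),
\]
and the convergence is bounded. Integrating along segments shows that the limit
is $\nabla\Lambda_k(\eta)$.
\end{proof}

The next two lemmas hold at two scales: $r_n=n$ in general, and $r_n=\sqrt n$
under Assumption~\ref{hyp:online}. For an array $u_{a,b}$ and
$\lambda\in[-\infty,\infty)$, we write $u_{a,b}\preceq\lambda$ if, for every
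$\lambda'>\lambda$,
\[
u_{a,b}\leq\lambda'(b-a)+o(r_n)\quad\text{uniformly in }0\leq a\leq b\leq n .
\]

\begin{lemma}\label{lem:window}
Let $f$ be a function of $(Y_t,C_t)_{|t|\leq N}$, with translates $f_t$. Assume
$|f|\leq\sum_{|t|\leq N}F(Y_t)$, where $F(Y_0)$ is integrable, and square
integrable if $r_n=\sqrt n$. Almost surely, for every tube,
$\sum_{a<t\leq b}f_t\preceq\E_{k(C)}f$. In particular,
$\max_{0\leq t\leq n}|f_t|=o(r_n)$.
\end{lemma}

\begin{proof}
For $r_n=n$, the ergodic theorem gives
$\max_{b\leq n}|\sum_{t=1}^b(f_t-\E_{k(C)}f)|=o(n)$, which is enough. Let
$r_n=\sqrt n$.

First let $V_i$ be i.i.d., centered and square integrable. Fix
$\varepsilon,\delta>0$, and put $V_i'=\min(V_i,\delta\sqrt n)$ and
$\lambda=\log n/(4\delta\sqrt n)$. For large $n$,
\[
\E e^{\lambda V_1'}\leq1+\tfrac12\lambda^2n^{1/4}\E V_1^2
\leq e^{\lambda\varepsilon}.
\]
By Markov's inequality, each sum $\sum_{a<i\leq b}(V_i'-\varepsilon)$ exceeds
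$16\delta\sqrt n$ with probability at most $n^{-4}$. Also,
$\max_{i\leq n}|V_i|=o(\sqrt n)$ almost surely. A union bound and the
Borel--Cantelli lemma give $\sum_{a<i\leq b}V_i\preceq0$. Splitting the indices
into residue classes extends this to stationary, finitely dependent sequences.

Now let $X^*$ be the hidden chain of the data, and let $l^+$ be the length of
$w^+$. Choose $z$ such that the event $\{t\in R,\ X^*_{t+l^+}=z\}$ has positive
probability. Let $\tau_0$ be the first $t\geq0$ at which it occurs, and $\tau_j$
the first such $t\geq\tau_{j-1}+l$. By the strong Markov property, the stretches
of $(X^*,Y)$ on $(\tau_{j-1}+l^+,\tau_j+l^+]$ are i.i.d. By irreducibility,
their lengths have geometric tails. The $j$th stretch determines
$B_{\tau_{j-1},\tau_j}$, so $B_{\tau_0,\tau_j}$ is a random walk on the finite
group $G$. Let $\kappa_0=\tau_0$, and let $\kappa_1<\kappa_2<\cdots$ be the
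times $\tau_j$ at which it returns to $\se$. The stretches on
$(\kappa_{i-1}+l^+,\kappa_i+l^+]$, called \emph{cycles}, are i.i.d., and their
lengths have all moments. The conditional second moment of $F(Y_t)$ given the
past of $(X^*,Y)$ is bounded. By optional stopping, the sum of $F(Y_t)$ over a
cycle is therefore square integrable.

Fix a class $D$, and take the tube with $C_{\kappa_0}=D$. Then $C_{\kappa_i}=D$
for all $i$. By Proposition~\ref{prop:tubes}(ii), the $i$th cycle determines
this tube on $[\kappa_{i-1},\kappa_i]$. Hence, from some index on, the sums
$V_i$ of $f_t-\mu$ over the cycles form a stationary, finitely dependent, square
integrable sequence. Choose the constant $\mu$ so that they are centered. The
sums of $|f_t-\mu|$ over the first $n$ cycles have maximum $o(\sqrt n)$, which
takes care of incomplete cycles. We obtain $\sum_{a<t\leq b}f_t\preceq\mu$.
Finally, $n^{-1}\sum_{t=1}^nf_t\to\mu$, so $\mu=\E_{k(C)}f$ by the ergodic
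theorem.
\end{proof}

\begin{lemma}\label{lem:growth}
Almost surely, the following hold for every sequence $\eta_t\to\eta$, when paths
have weight $\prod_tL_t^{\eta_t}(x_{t-1},x_t)$.
\begin{enumerate}
\item[(i)] Let $\mathcal D$ be a set of tubes, and let $W_{a,b}$ be the total
weight of the paths on $[a,b]$ that meet no tube outside $\mathcal D$. Then
$\log W_{a,b}\preceq\max_{C\in\mathcal D}\Lambda_{k(C)}(\eta)$, with
$\max\emptyset=-\infty$.
\item[(ii)] Let $z^C_{a,b}$ be the minimum over $x\in C_a$ of the total weight
of the paths on $[a,b]$ that start at $x$ and stay in $C$. Under
Assumption~\ref{hyp:online}, $-\log z^C_{a,b}\preceq-\Lambda_{k(C)}(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $(\eta_t)$ by a constant $\eta'$ changes the log-weights by at most
\[
\sum_{a<t\leq b}|\eta_t-\eta'|M(Y_t)\preceq|\eta-\eta'|\E M(Y_0).
\]
Since the finite $\Lambda_k$ are Lipschitz, it suffices to treat a constant
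rational $\eta$.

(i) Put $H(y)=\log m+\log^+\max_{x',x}h(x',x,y)+|\eta|M(y)$. The total weight of
all paths on $[a,b]$ is at most $m\exp\sum_{a<t\leq b}H(Y_t)$. By
Lemma~\ref{lem:window}, it is at most $e^{o(r_n)}$ on subintervals of $[0,n]$ of
length $o(r_n)$. The same lemma, applied to $-\mathbf 1\{0\in R\}$, shows that
short pieces within $[0,n]$ have length $o(r_n)$, uniformly.

Let $C$ have phase $k$, and let $\lambda>\Lambda_k(\eta)$. By
\eqref{eq:kingman}, there are $N$ and $N'$ such that
$f=N^{-1}\max(\log Z^C_{0,N},-N')$ satisfies $\E_kf<\lambda$. Cut $[a,b]$ at the
times in one residue class modulo $N$, use submultiplicativity, and average over
the $N$ classes. With Lemma~\ref{lem:window}, this gives
\begin{equation}\label{eq:blocks}
\log Z^C_{a,b}\leq\sum_{a\leq t\leq b-N}f_t+o(r_n)\leq\lambda(b-a)+o(r_n).
\end{equation}
Now take $\lambda$ above the maximum in (i). Sort the paths by their cutting
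points in Proposition~\ref{prop:tubes}(iii) and by the type of each piece, short
or in a given tube. The number of cases is polynomial in $n$. Each case has at
most $J$ pieces, so its total weight is at most $\exp(\lambda(b-a)+o(r_n))$.

(ii) The array $z^C$ is supermultiplicative, and
$|\log z^C_{a,b}|\leq\sum_{a<t\leq b}F(Y_t)$ for a square integrable $F(Y_0)$.
Choose $b$ with $L^C_{0,b}>0$, and let $\delta$ be the smallest entry of this
matrix. Then $\delta Z^C_{b,N}\leq z^C_{0,N}\leq Z^C_{0,N}$ for $N\geq b$. So
$N^{-1}\log z^C_{0,N}\to\Lambda_k(\eta)$ almost surely, and in $L^1(\P_k)$ by
uniform integrability. Repeat \eqref{eq:blocks} for the subadditive array
$-\log z^C$, with $f=-N^{-1}\log z^C_{0,N}$.
\end{proof}

We use the following fact from \citet[Theorems~10.8 and~24.5]{rock}.

\begin{lemma}\label{lem:convex}
Let differentiable convex functions $F_n$ on a Euclidean space converge on a
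dense set to a finite convex function $\Lambda$. Then they converge locally
uniformly, and $\dist(\nabla F_n(\eta_n),\partial\Lambda(\eta))\to0$ whenever
$\eta_n\to\eta$.
\end{lemma}

From now on, $\Lambda=\max_{k\in\mathcal K}\Lambda_k$. Its derivative at
$\psi(\theta)$ in a direction $v$ is the maximum of
$\langle v,S^k(\theta)\rangle$ over the active phases. Hence
\begin{equation}\label{eq:subdiff}
\partial\Lambda(\psi(\theta))=\Pi(\theta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta_n\to\theta$. The initial laws $\nu_n$ attached to $\theta_n$ have a
common support, on which they are bounded below. Put
\[
F_n(\eta)=\frac1n\log\sum_{x_{0:n}}\nu_n(x_0)\prod_{t=1}^nL_t^\eta(x_{t-1},x_t).
\]
The paths in this sum meet only accessible tubes, so Lemma~\ref{lem:growth}(i)
gives $\limsup F_n\leq\Lambda$. By Assumption~\ref{hyp:data}(iii), $\mathcal K$
is then nonempty. If $C$ is accessible, Proposition~\ref{prop:tubes}(ii) gives a
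time $b$ at which every state of $C_b$ can be reached. The sum is thus at least
a positive constant times $Z^C_{b,n}(\eta)$. By \eqref{eq:kingman},
$F_n(\eta)\to\Lambda(\eta)$ for all rational $\eta$, on an almost sure event
that does not depend on $(\theta_n)$.

We have $n^{-1}\log\ell_n(\theta_n)=F_n(\psi(\theta_n))-A(\theta_n)$ and
$S_n(\theta_n)=\nabla F_n(\psi(\theta_n))$. Lemma~\ref{lem:convex} and
\eqref{eq:subdiff} give the limits in (i) and (ii). The map $\Pi$ is upper
semicontinuous, hence continuous on any set where it is single-valued. The
claims of uniformity follow by extracting convergent sequences.

The function $c$ is differentiable at $\theta$ exactly when all active $c_k$
have the same gradient there. Otherwise $\theta$ belongs to one of the sets
$\{c_k=c_{k'},\ \nabla c_k\neq\nabla c_{k'}\}$, which are $C^1$ hypersurfaces by
the implicit function theorem. This completes (i).

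The affine map $S\mapsto\nabla\psi(\theta)S-\nabla A(\theta)$ sends
$\Pi(\theta)$ onto the convex hull of the active gradients. It vanishes exactly
when $\bar\theta(S)=\theta$, which identifies the fixed points. A local maximum
of $c$ is a local maximum of each active $c_k$, so all active gradients vanish
there. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
(i) A nonzero indicator of a product set has rank $2$, the smallest possible.
The nonzero rows of $\se$ are then equal, so there is one class and one tube. If
$q_\theta>0$, then $B_t(x',x)=\mathbf 1\{g_\theta(x,Y_t)>0\}$. Every $x$ with
$g_\theta(x,Y_t)>0$ lies on a path from $C_{t-1}$ to $C_{t+1}$, and hence
belongs to $C_t$. Confinement to $C$ is then no restriction, which gives the
formula.

(ii) The true states form a path. By Proposition~\ref{prop:tubes}(iii) and the
bound on short pieces, all but $o(n)$ of its first $n$ steps are inside a tube.
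Since $(X,Y)$ is ergodic, each step is inside a tube almost surely. By
disjointness, the whole path stays in one tube. This tube is accessible. Its
phase is shift invariant, hence equal to a constant $k_\star$.

Let $\Gamma_t$ be the union of the sets $C_t$ over the tubes of phase $k_\star$.
It is a stationary function of $Y$ with finitely many values. So there are a
finite-valued measurable function $\chi$, an integer $N$, and a function
$\Gamma'_t$ of $(\chi(Y_u))_{|u-t|\leq N}$ such that
$\P(\Gamma'_t\neq\Gamma_t)<1/4$. Let $\mathcal E_n$ be the event that
$X_t\in\Gamma'_t$ for at most $n/2$ times $t\in(N,n-N]$. We have
$\P(X_t\in\Gamma'_t)>3/4$, and the blocks $(X_u,\chi(Y_u))_{|u-t|\leq N}$ form a
finite Markov chain that is irreducible on its support. For such a chain, a
fixed deviation of an empirical mean has exponentially small probability
\citep[Section~3.1]{dz}. Thus $\P(\mathcal E_n)\leq e^{-2\delta n}$ for some
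$\delta>0$ and all large $n$. By Markov's inequality and the Borel--Cantelli
lemma, $\P(\mathcal E_n\mid Y_{1:n})\leq e^{-\delta n}$ eventually.

A path that stays in a tube $C$ of phase $k\neq k_\star$ visits $\Gamma'_t$ only
when $\Gamma'_t\neq\Gamma_t$. For large $n$, all such paths therefore realize
$\mathcal E_n$. The stationary law of $X_0$ is positive, so their posterior
probability is at least a constant times $Z^C_{0,n}$ divided by the total weight
of all paths. By \eqref{eq:kingman} and Lemma~\ref{lem:growth}(i),
$\Lambda_k\leq\max_{k'}\Lambda_{k'}-\delta$ at $\psi(\theta_\star)$. So
$k_\star$ is the only active phase at $\theta_\star$, and nearby by continuity.

(iii) If $\Pi(\theta)$ is a point, the active gradients agree. Conversely, let
two active phases have the same gradient, and write $(\delta^q,\delta^g)$ for
the difference of their statistics. Then
\[
\sum_{i,j}\delta^q(i,j)\big(\log q(i,j)-A_j(\zeta_j)\big)
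+\sum_j\langle\zeta_j,\delta^g(j)\rangle
\]
has zero gradient at $\theta$, where the first sum runs over the support of $q$.
Hence $\delta^q(i,j)=b(i)q(i,j)$ for some row vector $b$, and
$\delta^g(j)=(bq)(j)\nabla A_j(\zeta_j)$. The transition part of each $S^k$ is a
limit of mean transition frequencies along paths. It is thus a probability on
$\X^2$ with equal marginals. This gives $bq=b$ and $\sum_ib(i)=0$.
Irreducibility forces $b=0$, so the two statistics are equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
For a nonnegative matrix $q$, let $\exp(nF_n(q,\eta))$ be the total weight of
all paths on $[0,n]$ when $h$ is replaced by $qh$. Put $F=\inf_n\E F_n$. By
Kingman's theorem, $F_n\to F$ almost surely at all rational $(q,\eta)$. The
function $F_n$ is nondecreasing in $q$, and
$F(\lambda q,\eta)=F(q,\eta)+\log\lambda$. Monotone convergence and an exchange
of infima give $F(q',\eta)\downarrow F(q,\eta)$ as $q'\downarrow q$.

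Let $q_n\to q$. Take rational matrices with $q'>q$ entrywise and
$(1-2\delta)q\leq q''\leq(1-\delta)q$. Then $q''\leq q_n\leq q'$ for large $n$.
Letting $q'\downarrow q$ and $\delta\to0$ shows that
$F_n(q_n,\eta)\to F(q,\eta)$ for all rational $\eta$. Inserting $\nu>0$ does not
change this limit. By the proof of Theorem~\ref{thm:main}, $F(q,\cdot)$ is the
function $\Lambda$ of the model with matrix $q$. Lemma~\ref{lem:convex} and
\eqref{eq:subdiff} conclude.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
(i) Put $\eta_t=\psi(\hat\theta_{t-1})$, $\eta=\psi(\theta)$ and
$s_t=s(x_{t-1},x_t,Y_t)$. Give the paths on $[0,n]$ the mass
$\nu(x_0)\prod_tL_t^{\eta_t}(x_{t-1},x_t)$. Let $\alpha_n$ be the total mass,
and let $\mu_n[\cdot]$ denote the normalized mean. By induction, $\hat\phi_n$ is
the law of $x_n$ under $\mu_n$, and $\hat\rho_n(x)$ is the mean of
$\sum_t\omega^n_ts_t$ given $x_n=x$, where
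$\omega^n_t=\gamma_t\prod_{t<j\leq n}(1-\gamma_j)$. Hence
$\hat S_n=\sum_t\omega_t^n\mu_n[s_t]$.

The conditions on the step-sizes imply that $\sum\gamma_n=\infty$, and that
$\omega^n_t$ is nondecreasing in $t$ beyond a fixed index. Thus
$\sum_t\omega^n_t\to1$, and $\omega^n_t\to0$ for fixed $t$. Summation by parts
gives numbers $\delta^n_a\geq0$ such that
\begin{equation}\label{eq:abel}
\hat S_n=\sum_{a<n}\delta^n_a\,\mu_n\Big[\sum_{a<t\leq n}s_t\Big]+o(1),\qquad
\sum_a\delta^n_a=\gamma_n,\qquad\sum_a\delta^n_a(n-a)\to1 .
\end{equation}

Call an accessible tube \emph{leading} if its phase is active at $\theta$. Take
$\lambda<\Lambda(\eta)$ larger than $\Lambda_{k(C)}(\eta)$ for all other
accessible tubes. Let $\beta_u$ be the mass of the paths on $[0,u]$ that end in
a leading tube. Sort the paths on $[0,a]$ by the last time $u$, if there is one,
at which they are in a leading tube. The step after $u$ has weight at most
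$e^{o(\sqrt n)}$, and Lemma~\ref{lem:growth}(i) applies to the rest. Uniformly
in $a\leq n$,
\[
\alpha_a\leq e^{o(\sqrt n)}\Big(e^{\lambda a}
+\sum_{u\leq a}\beta_ue^{\lambda(a-u)}\Big).
\]
Continuing inside the leading tubes instead, Lemma~\ref{lem:growth}(ii) gives
$\alpha_n\geq\beta_ue^{\lambda(n-u)-o(\sqrt n)}$ uniformly in $u\leq n$. Since
some $\beta_u$ is positive, we also have
$\alpha_n\geq e^{\lambda n-o(\sqrt n)}$. Together these bounds give
\begin{equation}\label{eq:ratio}
\log(\alpha_a/\alpha_n)\leq-\lambda(n-a)+o(\sqrt n).
\end{equation}

Fix a vector $v$ and $\varepsilon>0$. Let $W_{a,n}$ be the total weight, under
$(\eta_t+v)$, of the paths on $[a,n]$ that meet only accessible tubes. Apply
Jensen's inequality, Lemma~\ref{lem:growth}(i), and \eqref{eq:ratio} with
$\lambda$ close to $\Lambda(\eta)$. Uniformly in $a\leq n$,
\[
\mu_n\Big[\sum_{a<t\leq n}\langle v,s_t\rangle\Big]
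\leq\log\frac{\alpha_aW_{a,n}}{\alpha_n}
\leq\big(\Lambda(\eta+v)-\Lambda(\eta)+\varepsilon\big)(n-a)+o(\sqrt n).
\]
Since $\gamma_n\sqrt n$ is bounded, \eqref{eq:abel} yields
$\limsup\langle v,\hat S_n\rangle\leq\Lambda(\eta+v)-\Lambda(\eta)$ for every
$v$. So $(\hat S_n)$ is bounded, and its limit points lie in
$\partial\Lambda(\eta)=\Pi(\theta)$. For online EM, we have
$\nabla\psi(\hat\theta_n)\hat S_n=\nabla A(\hat\theta_n)$. Passing to the limit
along a subsequence shows that $\theta$ is stationary.

(ii) Since $\nu>0$, all tubes are accessible. Both parts of
Lemma~\ref{lem:growth}, with $n=T_{i+1}$, show that the normalized logarithm of
the total mass of block $i$ converges pointwise to $\Lambda$. Consider a
subsequence along which $(\theta_i,\theta_{i+1})\to(\theta,\theta')$. By
Lemma~\ref{lem:convex}, we may assume that $\tilde S_i\to S\in\Pi(\theta)$. Then
$\theta'$ maximizes $Q(\cdot,S)$, and \eqref{eq:subdiff} gives
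\[
c(\theta')-c(\theta)\geq Q(\theta',S)-Q(\theta,S)\geq0 .
\]
If $c(\theta')=c(\theta)$, then $\theta$ also maximizes $Q(\cdot,S)$, so it is
stationary.

Suppose that $c(\theta_i)$ does not converge. Pick a number $w$ strictly between
its lower and upper limits that is not a stationary value. Then
$c(\theta_i)\geq w>c(\theta_{i+1})$ infinitely often. A limit of such pairs
satisfies $c(\theta)\geq w\geq c(\theta')\geq c(\theta)$. So $\theta$ is
stationary and $c(\theta)=w$, a contradiction. Hence $c(\theta_i)$ converges.
Every limit pair then has $c(\theta')=c(\theta)$, so every limit point is
stationary.
\end{proof}

\end{document}
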